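# Approximate Kernel Selection for All Radial Kernels via Multiscale Circulant Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ding et al. proved that two kernel selection criteria are consistently approximated by a multilevel circulant matrix (MCM), provided that the inputs lie near a lattice, the labels decay exponentially, and the radial kernel is Hölder continuous and decays exponentially. We remove all of these conditions and prove a rate. For every radial positive definite kernel on $\mathbb R^d$, $d\ge2$, and every sample of $l$ points with bounded labels, we assemble in quasi-linear time a matrix from MCM blocks and a sparse random correction. It reproduces both criteria with error $l^{-1+1/(2d)}$, up to logarithmic factors and uniformly in the bandwidth. More generally, for translation-invariant kernels with smoothness of order $s\le d$ away from the origin, we obtain the deterministic rate $l^{-s/d}$ and the randomized rate $l^{-1/2-s/d}$. For the regularized empirical error, we prove that no quasi-linear algorithm improves either exponent on this class.**

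***Index Terms*— Approximate consistency, kernel selection, lower bounds, multilevel circulant matrices, radial kernels.**

## I. Introduction

A kernel method can only be as good as its kernel, and the kernel is usually chosen by minimizing a criterion over a set of candidates. Standard criteria involve the entire $l\times l$ kernel matrix of every candidate, which is too expensive for large samples. Approximate kernel selection substitutes a structured matrix, and is called strongly consistent if the resulting error in the criterion tends to zero.

Ding et al. [1, Theorems 1 and 3] proved strong consistency for an MCM that can be handled in quasi-linear time. Their theorem lists four hypotheses. The radial profile is Hölder continuous (H1) and decays exponentially (H3), and the inputs are close to a lattice (H4) whose spacing is bounded below (H2). In addition, the labels must decay exponentially away from the center of the lattice. This last condition excludes classification. It also forces the regularized empirical error to be $O(1/l)$ for every candidate, so that the criterion itself tends to zero.

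This article shows that circulant approximation needs none of these conditions if it is applied at several scales. In quasi-linear time, for arbitrary inputs and bounded labels, we obtain the following errors up to logarithmic factors.

| Kernels | Deterministic | Randomized |
|---|---|---|
| Radial and positive definite on $\mathbb R^d$, $d\ge2$ | $l^{-1/2+1/(2d)}$ | $l^{-1+1/(2d)}$ |
| The same with H1 (exponent $\beta$) and H3, $d\ge1$ | $l^{-1/2-(2\beta-1)/(2d)}$ | $l^{-1-(2\beta-1)/(2d)}$ |
| Translation invariant of order $s\le d$ | $l^{-s/d}$ | $l^{-1/2-s/d}$ |

The first two rows are special cases of the third, for which we prove matching lower bounds.

Sections II and III place these results in the literature, and Section IV recalls the criteria. Section V gives the construction, its approximate consistency, and the lower bounds. Section VI gives the selection algorithm, and Section VII concludes. The proofs for Section V are in the Supplementary Material at the end.

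## II. Related Work

Low-rank approximation is the best studied approach. The Nyström theorems of [1] sample a constant fraction of the columns, which has quadratic cost, and their best bound is weaker than $l^{-1/2}$. Adaptive sampling was analyzed in [3], and sharp guarantees for ridge regression appear in [4], [5]. Quasi-linear time allows only polylogarithmically many columns. Without spectral decay, these guarantees then decrease only polylogarithmically in $l$. The bounds for slicing [6] have the same limitation, because every direction costs a pass over the data.

Grid methods interpolate scattered inputs onto a lattice and apply the fast Fourier transform (FFT) [7], [8]. With $l$ nodes, the known uniform errors are $l^{-3/d}$ for cubic interpolation of smooth kernels [9] and $l^{-2\nu/d}$ for Matérn kernels of smoothness $\nu$ [10]. These exponents vanish as $d$ grows, and the constants depend on the ratio of the data diameter to the bandwidth.

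Fast multipole methods [11], [12] use analytic expansions of the kernel. For kernels such as the Gaussian they converge much faster than the rates above. Theorem 3(c) shows that no method has this behavior on all radial kernels, even under H1 and H3.

The closest randomized result is due to Heinrich and Mathé [13]. For Fredholm equations with $C^r$ kernels on a $d$-dimensional cube, they obtained the optimal rate $Q^{-1/2-r/(2d)}$ from $Q$ evaluations. This exponent tends to $1/2$ as $d$ grows. Our exponent for radial kernels is at least $3/4$ and tends to $1$, with no smoothness assumed.

## III. Relations to Previous Works

We keep the criteria and the notion of consistency of [1], but change the approximating matrix, which [1] took from Song and Xu [2]. Remark 1 shows that such a change is necessary.

Several ingredients are known. Schoenberg [14] and Gneiting [15] proved that radial positive definite functions are automatically smooth away from the origin. Proposition 1 is a scale-invariant, quantitative form of this fact. We partition pairs of points by Bentley's multidimensional divide-and-conquer [16], and each block uses grid interpolation as in [7], [8]. Sampling the residual of a deterministic approximation is a classical control variate technique, used for integral operators in [13], [17] and for kernel sums in [18]. Chen, Cheng, and Fan [19] showed that leaving a random perturbation unsymmetrized reduces the bias of eigenvalue estimates, and we exploit the same effect for resolvents. Our lower bounds use hidden clusters as in [20], [21], an Erdős–Turán Sidon set [22], and Erdős's antichain argument [23].

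To our knowledge, the rates in the table and the matching lower bounds are new, as is their uniformity over samples and bandwidths.

## IV. Kernel Selection Criteria

Let $x_1,\dots,x_l\in\mathbb R^d$ be arbitrary, with repetitions allowed and $l\ge2$. The labels $y_i$ and their means $\dot y_i$ are bounded by $M$ in absolute value, and the noise variance is $\sigma^2$. We consider kernels $\kappa(x,x')=\phi(x-x')$, where $\phi:\mathbb R^d\to[-1,1]$ is even and continuous and $\mathbf K=[\phi(x_i-x_j)]$ is positive semidefinite. For $0<\mu\le1$ and $\mathbf K_\mu=\mathbf K+\mu l\mathbf I$, the regularized empirical error and the in-sample prediction error are

$$\mathcal C_{\rm ree}(\mathbf K)=\mu\,y^{\rm T}\mathbf K_\mu^{-1}y,\qquad 
\mathcal C_{\rm ipe}(\mathbf K)=\mu^2l\,\dot y^{\rm T}\mathbf K_\mu^{-2}\dot y+\frac{\sigma^2}{l}\operatorname{tr}(\mathbf K^2\mathbf K_\mu^{-2}).$$

We apply these formulas as written to approximating matrices, symmetric or not.

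For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We write $A\lesssim B$ if
$$A\le(2d\log_2 2l)^{cd}B$$
for an absolute constant $c$. The hidden factor is polylogarithmic for fixed $d$, and it is $l^{o(1)}$ whenever $d=o(\log l/\log\log l)$. Running times count real arithmetic operations, including floors and logarithms, and evaluations of $\phi$. Throughout, $q=2d+2$.

## V. Approximate Consistency

Following [1], an approximation $\widetilde{\mathbf K}$ has *strong approximate consistency* if $|\mathcal C(\mathbf K)-\mathcal C(\widetilde{\mathbf K})|\le\varepsilon(l)\to0$. For a random approximation we bound the root mean square of this difference.

### A. The Order of a Kernel

*Definition 1:* For $0<\theta\le1/2$, let
$$\omega_\phi(\theta)=\sup_{z\ne0}\ \min_{\deg P<q}\ \max_{\|w\|_\infty\le\theta\|z\|_\infty}|\phi(z+w)-P(w)|,$$
where $P$ ranges over polynomials. We say that $\phi$ has *order* $s\in(0,d]$ with constant $L\ge1$ if $\omega_\phi(\theta)\le L\theta^s\log_2(1/\theta)$ for all such $\theta$.

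This condition does not change with the bandwidth. For a radial kernel $\phi(z)=K(\|z\|_2)$, the two hypotheses of [1] on the profile are as follows.

- H1: $|K(r)-K(r')|\le c_0|r-r'|^\beta$, where $0<\beta\le1$.
- H3: $|K(r)|\le c_1e^{-\lambda_1r}$, where $\lambda_1>0$.

*Proposition 1:* Let $\phi$ be radial.

(a) If $\phi$ is positive definite on $\mathbb R^d$ and $d\ge2$, it has order $(d-1)/2$ with $L=(2d)^{O(d)}$.

(b) If $\phi$ is positive definite on $\mathbb R^d$ and satisfies H1 and H3, it has order $(d-1)/2+\beta$.

(c) If $\phi$ only satisfies H1 and H3, it has order $\beta$.

In (b) and (c), $L$ depends only on $d$ and the constants in H1 and H3.

Part (c) covers every kernel of [1, Theorem 1], including those that are positive definite only on the input space.

### B. Approximate Consistency of Multiscale MCM Approximation

*Remark 1:* A single symmetric MCM of order $l$, chosen independently of the labels, cannot be consistent on all samples. Take a compactly supported kernel with $\phi(0)=1$. Let half of the inputs coincide and let the others be isolated. If $y$ is the indicator of the first half and $y'=\mathbf 1-y$, then $\mathcal C_{\rm ree}$ equals $\mu/(1+2\mu)\le1/3$ for $y$ and tends to $1/2$ for $y'$. In any ordering of the inputs, an MCM has the eigenvector $\mathbf 1=y+y'$, which is orthogonal to $y-y'$. It therefore gives $y$ and $y'$ the same value.

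We use one MCM for each block of a partition of $\mathbf K$. For each coordinate, build a balanced binary tree whose leaves are the indices sorted by that coordinate, with ties broken arbitrarily. Each internal node stores a value that weakly separates its two halves. A *signature* of index $i$ consists of one proper ancestor of $i$ in each tree, together with the side of each ancestor on which $i$ lies. Two signatures are *opposite* if they have the same nodes and all sides reversed.

A pair of opposite signatures that both occur defines a triple $(A,B,o)$. Here $A$ and $B$ are the sets of indices having these signatures, and $o\in\mathbb R^d$ lists the stored values. In each tree exactly one node separates two given indices. Hence every pair of distinct indices is split between $A$ and $B$ in exactly one triple. Every index occurs in at most $\lceil\log_2l\rceil^d$ triples, and
$$\|x_i-x_j\|_\infty\ge\max\{\|x_i-o\|_\infty,\|x_j-o\|_\infty\}\qquad(i\in A,\ j\in B).\tag{1}$$

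Within a triple, put $k_i=\lfloor\log_2\|x_i-o\|_\infty\rfloor\in\mathbb Z\cup\{-\infty\}$. The *shells* $A_k$ and $B_k$ consist of the indices of $A$ and $B$ with $k_i=k$.

---

**Algorithm 1** Construction of the Multiscale MCM Approximation

**Input:** The inputs, $\phi$, and an integer $1\le\tau\le l$. Put $Q=\tau l$ and $D=\lceil2\log_2 2Q\rceil$.

1. In each triple, call nonempty shells $A_k,B_{k'}$ *near* if $k,k'$ are finite and $|k-k'|\le D$. For each near pair, set
$$n=|A_k|+|B_{k'}|,\qquad m=2q\lceil(\tau n)^{1/d}\rceil,\qquad h=2^{\max\{k,k'\}}/m.$$
Let $\mathbf U$ be the $d$-level circulant matrix of level size $12m+1$ with first column $[\phi(ha):a\in\{-6m,\dots,6m\}^d]$.
2. Set the block $A_k\times B_{k'}$ of $\widetilde{\mathbf K}$ to $\mathbf W\mathbf U\mathbf W'^{\rm T}$. The rows of $\mathbf W$ and $\mathbf W'$ hold the tensor-product Lagrange weights of the points of $A_k$ and $B_{k'}$ on the grid $o+h\mathbb Z^d$. In every coordinate, use the nearest $q/2$ nodes on each side of the point.
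3. For every other pair $(i,j)\in A\times B$, set $\widetilde K_{ij}=\phi(x-o)$, where $x$ is whichever of $x_i,x_j$ lies in the higher shell.
4. Complete $\widetilde{\mathbf K}$ symmetrically, with diagonal $\phi(0)$.
5. For $i\in A$, divide $B$ into *segments*: each shell near the shell of $i$, the remaining indices with $k_j\le k_i$, and the remaining indices with $k_j>k_i$. Treat $i\in B$ in the same way.
6. Start with $\widehat{\mathbf K}=\widetilde{\mathbf K}$. For each row $i$ and each of its nonempty segments $S$, draw $\tau$ independent uniform indices $j\in S$. For each draw, add $\frac{|S|}{\tau}(K_{ij}-\widetilde K_{ij})$ to entry $(i,j)$ only.

**Output:** $\widetilde{\mathbf K}$ and $\widehat{\mathbf K}$, stored implicitly.

---

The construction does not depend on the labels, $\mu$, $s$, or $L$. By Theorem 4 it costs $\lesssim Q$ operations, so the choice $\tau=1$ is quasi-linear.

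*Theorem 1:* Let $\phi$ have order $s$ with constant $L$. Put $\eta=\Lambda LQ^{-s/d}$, where $\Lambda=(2d\log_22l)^{cd}$ for a suitable absolute constant $c$. Then
$$\|\mathbf K-\widetilde{\mathbf K}\|_2\le\|\mathbf K-\widetilde{\mathbf K}\|_\infty\le\eta l.$$
If $\eta\le\mu^2/12$, then for $\mathcal C\in\{\mathcal C_{\rm ree},\mathcal C_{\rm ipe}\}$,
$$|\mathcal C(\mathbf K)-\mathcal C(\widetilde{\mathbf K})|\lesssim(M^2+\sigma^2)\,L\,\mu^{-3}\,Q^{-s/d},\tag{2}$$
$$\big(\mathbb E|\mathcal C(\mathbf K)-\mathcal C(\widehat{\mathbf K})|^2\big)^{1/2}\lesssim(M^2+\sigma^2)\,L^{3/2}\mu^{-4}\,Q^{-1/2-s/d}.\tag{3}$$

Combining Theorem 1 with Proposition 1 gives the result for radial kernels.

*Theorem 2:* Fix $d\ge2$ and $\mu$, take $\tau=1$, and let $l\ge l_0(d,\mu)$. For every radial positive definite kernel on $\mathbb R^d$, every sample, and both criteria,
$$|\mathcal C(\mathbf K)-\mathcal C(\widetilde{\mathbf K})|\lesssim\frac{M^2+\sigma^2}{\mu^3}\,l^{-\frac12+\frac1{2d}},\qquad
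\big(\mathbb E|\mathcal C(\mathbf K)-\mathcal C(\widehat{\mathbf K})|^2\big)^{1/2}\lesssim\frac{M^2+\sigma^2}{\mu^4}\,l^{-1+\frac1{2d}}.$$
Under H1 and H3, both bounds gain a factor $l^{-\beta/d}$ and hold for $d=1$ as well. The constants and $l_0$ then also depend on the constants in H1 and H3.

### C. Limits of Approximate Consistency

Consider algorithms that know the sample, have unlimited computing power, and evaluate $\phi$ at no more than $Q$ adaptively chosen points of $\mathbb R^d$.

*Theorem 3:* Fix $d$, $\mu$, and $s\in(0,d]$. There are $L_0,c>0$ such that the following holds for large $l$ and $l\le Q\le cl^2$. The error in estimating $\mathcal C_{\rm ree}(\mathbf K)$ is taken in the worst case over samples with $y=\mathbf 1$ and over the stated kernels.

(a) On kernels of order $s$ with constant $L_0$, every deterministic algorithm has error at least $c(l/Q)^2Q^{-s/d}$. Every randomized algorithm has expected error at least $c(l/Q)Q^{-1/2-s/d}$.

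(b) If $s\ge d/4$, the randomized bound improves to $cQ^{-1/2-s/d}$. If $s>d/2$, this holds even when $\phi$ is required to be positive definite on all of $\mathbb R^d$.

(c) On radial positive definite kernels satisfying H1 and H3, every randomized algorithm has expected error at least $cQ^{-d-3/2}$.

Thus both exponents in Theorem 1 are optimal for every $s$ when $Q=l^{1+o(1)}$. For $s\ge d/4$, the bound (3) is optimal up to logarithmic factors at every budget from linear to quadratic.

## VI. Approximate Kernel Selection Algorithms

Let $\gamma=1/(1+\mu)$. Algorithm 2 evaluates the criterion by a Neumann series and boosts the confidence by taking medians.

---

**Algorithm 2** Multiscale MCM Kernel Selection

**Input:** The sample, candidates $\kappa_1,\dots,\kappa_N$, $\mu$, $\tau$, and a failure probability $\delta$.

1. For each candidate, build $\lceil8\ln(2N/\delta)\rceil$ independent copies of $\widehat{\mathbf K}$ by Algorithm 1.
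2. For each copy, compute
$$\frac\mu l\sum_{k<n_0}\gamma^{k+1}y^{\rm T}(\mathbf I-\widehat{\mathbf K}/l)^ky,$$
where $n_0=\lceil C\mu^{-1}\log l\rceil$ and $C$ is a large absolute constant.
3. Return the candidate with the smallest median value.

---

*Theorem 4:* Constructing $\widetilde{\mathbf K}$ or $\widehat{\mathbf K}$, and multiplying it by a vector, take time $\lesssim Q$. Algorithm 2 takes time $\lesssim NQ\mu^{-1}\log(2N/\delta)$. If all candidates satisfy the hypotheses of Theorem 1, then with probability at least $1-\delta$ the selected kernel has $\mathcal C_{\rm ree}$ within $\lesssim M^2L^{3/2}\mu^{-4}Q^{-1/2-s/d}$ of the minimum.

*Proof:* The triples and shells are found by sorting $\lesssim l$ signatures. A near block has an MCM of order $\lesssim\tau n$ and $q^d$ weights per point, so the FFT applies it in time $\lesssim\tau n$. Each index lies in at most $2D+1$ near blocks per triple. The near blocks therefore cost $\lesssim Q$ in total.

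When $B$ is sorted by shell, the remaining entries of row $i\in A$ form a prefix equal to $\phi(x_i-o)$ and a suffix with entries $\phi(x_j-o)$. Prefix and suffix sums apply them in linear time. Step 6 changes $\lesssim Q$ entries, each at cost $\lesssim1$.

Write $\widehat{\mathbf T}=\widehat{\mathbf K}/l$. By (5) and (6) in the Supplementary Material, $\|(\zeta\mathbf I-(\mathbf I-\widehat{\mathbf T}))^{-1}\|_\infty\le12\mu^{-2}$ whenever $|\zeta|\ge1+\mu/2$. Cauchy's formula gives
$$\gamma^{k+1}\|(\mathbf I-\widehat{\mathbf T})^k\|_\infty\le12\mu^{-2}(1-\mu/4)^{k+1}.$$
The condition $\eta\le\mu^2/12$ implies $\mu\ge1/l$. Hence $n_0$ terms of the series for $(\widehat{\mathbf T}+\mu\mathbf I)^{-1}$ leave an error of at most $l^{-3}\le Q^{-1/2-s/d}$.

Let $\varepsilon$ bound the root mean square error of one copy. By Chebyshev's inequality, the copy is within $2\varepsilon$ with probability at least $3/4$. By Hoeffding's inequality, all $N$ medians are within $2\varepsilon$ with probability at least $1-\delta$. The selected kernel is then within $4\varepsilon$ of the minimum, and (3) with $\sigma=0$ bounds $\varepsilon$. ∎

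The criterion $\mathcal C_{\rm ipe}$ can also be evaluated in quasi-linear time at the accuracy (3) with $\tau=1$. For its first term, apply the series twice. For its second term, let $\Pi_j=\kappa(x,\cdot)\otimes\kappa(x,\cdot)$ for independent uniformly drawn sample points $x$. The operator $\mathbb E\Pi_j$ has the same nonzero eigenvalues as $\mathbf K/l$, so
$$\operatorname{tr}(\mathbf K^2\mathbf K_\mu^{-2})=\sum_{k\ge0}(k+1)\gamma^{k+2}\,\mathbb E\operatorname{tr}\big(\Pi_{-1}\Pi_0(I-\Pi_1)\cdots(I-\Pi_k)\big).$$
Each random trace has absolute value at most 1, and the weights sum to $\mu^{-2}$. The first $n_0$ traces cost $O(n_0^2)$ kernel evaluations and operations. Averaging $l$ independent copies gives the second term with root mean square error $O(\sigma^2\mu^{-2}l^{-3/2})$.

## VII. Conclusion

Multiscale MCM approximation gives strong approximate consistency in quasi-linear time for arbitrary inputs and bounded labels. It covers every radial positive definite kernel in dimension at least two, and its exponents are optimal for $\mathcal C_{\rm ree}$ on translation-invariant kernels of a given order.

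Two limitations remain. The hidden factors grow at least exponentially with $d$, so the results are asymptotic, and we report no experiments. Also, the matching lower bounds use nonradial kernels. For the radial subclass we have shown that the optimal rate is polynomial, but its exact exponent remains open.

## Supplementary Material

### A. Proof of Proposition 1

Put $s_0=(d-1)/2$, and let $C$ denote quantities bounded by $(2d)^{O(d)}$. By Schoenberg's theorem [14], a continuous radial positive definite function on $\mathbb R^d$ has the form
$$\phi(z)=\int_{[0,\infty)}F(tz)\,d\nu(t),\qquad F(z)=\mathbb E\cos\langle z,\xi\rangle,$$
where $\xi$ is uniform on the unit sphere and $\nu\ge0$ has mass $\phi(0)\le1$.

We have $F(z)=f_d(\|z\|_2^2)$, where
$$f_n(r^2)=\Gamma(n/2)(2/r)^{n/2-1}J_{n/2-1}(r),\qquad f_n'=-f_{n+2}/(2n).$$
The Bessel functions of orders $-\frac12,0,\frac12,1$ are $O(r^{-1/2})$. The recurrence $J_{v+1}=(2v/r)J_v-J_{v-1}$ then gives $|f_n(r^2)|\le(2n)^{O(n)}r^{-(n-1)/2}$ for $r\ge1$. For a unit vector $e$,
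$$\partial_e^qF(z)=\sum_{j\le q/2}\frac{q!}{j!(q-2j)!}\,f_d^{(q-j)}(\|z\|_2^2)\,(2\langle z,e\rangle)^{q-2j}.$$
Hence $|F(z)|$ and $|\partial_e^qF(z)|$ are at most $C\|z\|_2^{-s_0}$ for $\|z\|_2\ge1$. The same bound holds for $\|z\|_2<1$, where both are at most 1.

Fix $z\ne0$, and put $\rho=\|z\|_\infty$ and $\delta=\theta\rho$. On the cube $\|w\|_\infty\le\delta$ we have $\|z+w\|_2\ge\rho/2$. We approximate $w\mapsto F(t(z+w))$ as follows.

- If $t\delta\le1$, use its Taylor polynomial of degree $q-1$. The error is at most $C\theta^{s_0}(t\delta)^{q-s_0}\le C\theta^{s_0}(t\delta)^2$.
- If $t\delta>1$, use zero. The error is at most $C(t\rho)^{-s_0}\le C\theta^{s_0}$.

Integrating against $\nu$ gives a polynomial whose error is at most
$$C\theta^{s_0}\int\min\{1,t^2\delta^2\}\,d\nu(t).$$
This proves (a).

For (b), use $1-\frac{\sin u}{u}\ge\frac17\min\{1,u^2\}$ and $\mathbb E\xi_1^2=1/d$ to obtain
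$$c_0\delta^\beta\ge\frac1\delta\int_0^\delta(K(0)-K(r))\,dr=\int\mathbb E\Big[1-\frac{\sin(t\delta\xi_1)}{t\delta\xi_1}\Big]d\nu(t)\ge\frac1{7d}\int\min\{1,t^2\delta^2\}\,d\nu(t).$$
The error is therefore $O(\theta^s\rho^\beta)$ with $s=s_0+\beta$. In case (c), the constant polynomial $\phi(z)$ gives the same bound with $s=\beta$.

In both cases this bound suffices when $\rho\le(2s/\lambda_1)\ln(1/\theta)$. For larger $\rho$, H3 shows that the zero polynomial has error at most $c_1e^{-\lambda_1\rho/2}\le c_1\theta^s$. ∎

### B. Proof of Theorem 1

Write $\mathbf E=\mathbf K-\widetilde{\mathbf K}$.

*Lemma 1:* If $j$ lies in a segment $S$ of row $i$, then
$$|E_{ij}|\lesssim L(\tau|S|)^{-s/d}.\tag{4}$$

*Proof:* Consider first a near block. Its points lie within distance $2mh$ of $o$ in the maximum norm, so all nodes used have indices in $[-3m,3m]^d$. Their differences do not wrap around in $\mathbf U$. Thus $\widetilde K_{ij}$ is the tensor-product interpolant of $\phi(x-x')$ at $(x_i,x_j)$.

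With $r=q/2$, a one-dimensional Lagrange weight on the central interval has numerator at most $(r!)^2$ and denominator at least $r!(r-1)!$ in absolute value. The absolute weights of a point therefore sum to at most $q^{2d}$.

Put $z=x_i-x_j$. By (1), $\|z\|_\infty\ge mh$. Every difference of nodes used is within $qh\le(q/m)\|z\|_\infty$ of $z$. Since interpolation reproduces polynomials of degree less than $q$,
$$|E_{ij}|\le(1+q^{4d})\,\omega_\phi(q/m)\lesssim L(\tau n)^{-s/d}.$$
As $n\ge|S|$, this proves (4) for near blocks.

For the remaining pairs, suppose that $k_i\ge k_j$. If $x_j=o$, the entry is exact. Otherwise put $z=x_i-o$, $w=o-x_j$, and $\theta=1/(2Q)$. Then $\|w\|_\infty\le2^{-D}\|z\|_\infty\le\theta^2\|z\|_\infty$.

Let $P$ be the best polynomial for $z$ and $\theta$ in Definition 1. Since $|\phi|\le1$, we have $|P|\le2$ on the cube. Markov's inequality bounds the derivative of $t\mapsto P(tw/\theta)$ on $[-1,1]$ by $2q^2$. Hence
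$$|E_{ij}|=|\phi(z+w)-\phi(z)|\le2\omega_\phi(\theta)+2q^2\theta\lesssim LQ^{-s/d}.$$
As $Q\ge\tau|S|$, (4) follows. ∎

The segments of a row partition its off-diagonal entries, and there are at most $(2D+3)\lceil\log_2l\rceil^d$ of them. Since $s\le d$, Lemma 1 gives, for a suitable $\Lambda$,
$$\sum_S|S|\max_{j\in S}|E_{ij}|\le\eta l/2,\qquad 2|E_{ij}|\le b:=\Lambda L.$$
Because $\mathbf E$ is symmetric, this proves the norm bounds in the theorem.

Index the $Q$ sampling rounds by $\alpha=(i,t)$, where $i=i(\alpha)\le l$ and $t\le\tau$. If $j_S$ is the $t$th draw from segment $S$ of row $i$, put
$$r_\alpha=\frac1Q\sum_S\Big(|S|E_{ij_S}e_{j_S}-\sum_{j\in S}E_{ij}e_j\Big).$$
These vectors are independent and have mean zero. They satisfy
$$\frac{\widehat{\mathbf K}-\mathbf K}{l}=\sum_\alpha e_{i(\alpha)}r_\alpha^{\rm T},\qquad\|r_\alpha\|_1\le\frac\eta\tau,\qquad\mathbb E|(r_\alpha)_j|\le\frac bQ.\tag{5}$$
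In particular, this sum and all its subsums have $\|\cdot\|_\infty\le\eta$.

Put $\mathbf T=\mathbf K/l$, whose spectrum lies in $[0,1]$. Let $z\in\mathbb C$ have distance at least $\mu/2$ from $[-1,0]$, and put $\mathbf G=(\mathbf T+z\mathbf I)^{-1}$. Since $|T_{ij}|\le1/l$,
$$\|\mathbf T\mathbf Gv\|_\infty\le l^{-1/2}\|\mathbf Gv\|_2\le(2/\mu)\|v\|_\infty.$$
Let $g=6/\mu^2$, so that $g\eta\le1/2$. The identity $\mathbf G=z^{-1}(\mathbf I-\mathbf T\mathbf G)$ and a Neumann series give
$$\|\mathbf G\|_\infty\le g,\qquad\|(\mathbf T+\mathbf H+z\mathbf I)^{-1}\|_\infty\le2g\quad\text{whenever }\|\mathbf H\|_\infty\le\eta.\tag{6}$$

Let $\widetilde{\mathbf G}$ and $\widehat{\mathbf G}$ be the corresponding resolvents of $\widetilde{\mathbf K}/l$ and $\widehat{\mathbf K}/l$.

*Lemma 2:* For every fixed $v\in[-1,1]^l$,
$$\Big|\tfrac1lv^{\rm T}(\mathbf G-\widetilde{\mathbf G})v\Big|\le2g^2\eta,\qquad\mathbb E\Big|\tfrac1lv^{\rm T}(\mathbf G-\widehat{\mathbf G})v\Big|^2\le\frac{24g^5b\,\eta^2}{Q}.$$

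*Proof:* The first bound follows from (6) and the resolvent identity.

For the second, put $X=\frac1lv^{\rm T}(\mathbf G-\widehat{\mathbf G})v$, so that also $|X|\le2g^2\eta$. Let $\mathbf G_\alpha$ be the resolvent with term $\alpha$ omitted from (5). It is independent of $r_\alpha$. With $i=i(\alpha)$,
$$\mathbf G_\alpha-\widehat{\mathbf G}=\mathbf G_\alpha e_ir_\alpha^{\rm T}\widehat{\mathbf G}=\widehat{\mathbf G}e_ir_\alpha^{\rm T}\mathbf G_\alpha.\tag{7}$$
Define
$$w_\alpha=v^{\rm T}\mathbf Ge_i,\qquad\xi_\alpha=r_\alpha^{\rm T}\widehat{\mathbf G}v,\qquad\xi^0_\alpha=r_\alpha^{\rm T}\mathbf G_\alpha v,\qquad\zeta_\alpha=r_\alpha^{\rm T}\mathbf G_\alpha e_i.$$
Since $\mathbf G^{\rm T}=\mathbf G$, we have $|w_\alpha|\le g$. The other three quantities are at most $2g\eta/\tau\le1$ in absolute value. Summing all entries of $\widehat{\mathbf G}$ by rows gives
$$\sum_\alpha\|\widehat{\mathbf G}e_{i(\alpha)}\|_1\le2gQ.\tag{8}$$

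The resolvent identity gives $X=\frac1l\sum_\alpha w_\alpha\xi_\alpha$. We compare it with $X^0=\frac1l\sum_\alpha w_\alpha\xi_\alpha^0$. By (7),
$$\xi_\alpha^0-\xi_\alpha=\zeta_\alpha\xi_\alpha,\qquad\mathbf G_\alpha e_i=(1+\zeta_\alpha)\widehat{\mathbf G}e_i.$$
Independence, (5), and (8) then yield
$$\sum_\alpha\mathbb E|\zeta_\alpha|\le\frac bQ\sum_\alpha\mathbb E\|\mathbf G_\alpha e_{i(\alpha)}\|_1\le4gb.$$
Consequently,
$$\mathbb E\big[|X-X^0||X|\big]\le\frac gl\cdot\frac{2g\eta}{\tau}\cdot4gb\cdot2g^2\eta=\frac{16g^5b\eta^2}{Q}.$$

Next put $X_\alpha=\frac1lv^{\rm T}(\mathbf G-\mathbf G_\alpha)v$. Since $r_\alpha$ is centered and independent of $\mathbf G_\alpha$, we have $\mathbb E[\xi_\alpha^0\overline{X_\alpha}]=0$. By (7), $X-X_\alpha=\frac1l(v^{\rm T}\widehat{\mathbf G}e_i)\xi^0_\alpha$. Using (8) again,
$$|\mathbb E[X^0\overline X]|=\frac1l\Big|\sum_\alpha w_\alpha\mathbb E\big[\xi_\alpha^0\,\overline{(X-X_\alpha)}\big]\Big|\le\frac g{l^2}\Big(\frac{2g\eta}\tau\Big)^22gQ=\frac{8g^4\eta^2}Q.$$
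Adding the last two bounds proves the lemma. ∎

Averaging over Rademacher vectors $v$ shows that Lemma 2 also holds with normalized traces in place of normalized quadratic forms. By Cauchy's formula,
$$\mathbf G(\mu)^2=-\frac1{2\pi\mathrm i}\oint_{|z-\mu|=\mu/2}\frac{\mathbf G(z)}{(z-\mu)^2}\,dz,$$
and likewise for $\widetilde{\mathbf G}$ and $\widehat{\mathbf G}$. By Minkowski's inequality, the absolute and root mean square bounds extend to squared resolvents at the cost of a factor $2/\mu$. Finally, at $z=\mu$,
$$\mathcal C_{\rm ree}=\frac\mu l\,y^{\rm T}\mathbf Gy,\qquad\mathcal C_{\rm ipe}=\frac{\mu^2}l\,\dot y^{\rm T}\mathbf G^2\dot y+\frac{\sigma^2}l\operatorname{tr}(\mathbf I-2\mu\mathbf G+\mu^2\mathbf G^2).$$
The same formulas hold for the approximations, which proves (2) and (3). ∎

### C. Proof of Theorem 3

Constants in this section depend only on $d,s,\mu$. For the randomized bounds we draw $\phi$ at random, so by averaging we may fix the algorithm's random bits. We use three facts.

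*Fact 1 (bumps).* Fix a smooth, even, positive definite function $\psi$, supported in $\|z\|_\infty<1/4$, with $0\le\psi\le1=\psi(0)$. A normalized self-convolution of a bump has these properties. Consider a family
$$\sum_\nu c_\nu\psi((z-z_\nu)/h),$$
with $h\le1$, $|c_\nu|\le h^s$, and centers that are $h$-separated and of norm at most 6 in the maximum norm.

The supports are disjoint. On a cube of half-side $\delta$, zero or a Taylor polynomial therefore has error $O(h^s\min\{1,(\delta/h)^q\})=O(\delta^s)$. A cube in Definition 1 meets the support only if $\delta\le14\theta$. So the family has $\omega(\theta)=O(\theta^s)$. By scale invariance, the same is true of a central bump $\psi(z/h)$ of height 1. Since $\omega$ is subadditive, a central bump plus two such families has order $s$ with a constant $L_0$.

*Fact 2 (monotonicity).* Let $\mathbf K\le\mathbf K'$ entrywise be symmetric, with $\|\mathbf K\|_\infty,\|\mathbf K'\|_\infty\le\mu l/4$. The vectors $r=(\mathbf I+\mathbf K/(\mu l))^{-1}\mathbf 1$ and $r'=(\mathbf I+\mathbf K'/(\mu l))^{-1}\mathbf 1$ have entries at least $2/3$. Thus, for $y=\mathbf 1$,
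$$\mathcal C_{\rm ree}(\mathbf K)-\mathcal C_{\rm ree}(\mathbf K')=\frac{r^{\rm T}(\mathbf K'-\mathbf K)r'}{\mu l^2}\ge\frac4{9\mu l^2}\sum_{i,j}(K'_{ij}-K_{ij}).$$

*Fact 3 (anticoncentration).* Suppose a function $f$ of $r\ge1$ fair bits decreases by at least $\Delta$ whenever a bit is turned on. The preimage of a half-open interval of length $\Delta$ is an antichain. By Sperner's theorem its probability is at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le\min\{1/2,r^{-1/2}\}$. Using $\max\{1,\lfloor\sqrt r/2\rfloor\}$ adjacent intervals, we get
$$\Pr\big(|f-t|\ge\Delta\sqrt r/8\big)\ge1/2\quad\text{for every }t.$$

*Proof of (a).* By Bertrand's postulate, choose an odd prime $p$ with $n=p^d\le l/2$ and $n=\Theta(l)$. Let $k$ be the least integer with $H=k^d\ge\max\{64Q/n,16/\mu\}$, so that $H=\Theta(Q/l)$. Identify $\{0,\dots,p-1\}^d$ with the field $\mathbb F_{p^d}$ through a basis, and write $u^2$ for the digit vector of the square of $u$. Define
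$$a_u=\frac up+\frac{u^2}{4p^2},\qquad b_v=5e_1+\frac v{4pk}\quad(v\in\{0,\dots,k-1\}^d).$$
Place one input at each site $a_u$, and distribute the other inputs evenly over the $b_v$. For small $c$, each $b_v$ receives between $l/(4H)$ and $2l/H$ inputs.

Put $h_1=1/(4pk)$ and $h_2=1/(4p^2)$. In the maximum norm, the nonzero differences fall into three groups.

- The vectors $\pm(b_v-a_u)$ are $h_1$-separated and have norms in $[4,6]$.
- The vectors $a_u-a_{u'}$ lie in $h_2\mathbb Z^d$ and have norms in $[3/(4p),1]$. They are distinct, since such a vector determines both $u-u'\ne0$ and $u^2-u'^2$, and hence $u$ and $u'$.
- The vectors $b_v-b_{v'}$ have norms in $[h_1,1/(4p))$.

Each site $u$ is either blank or has one of the $H$ colors $v$. Let $\epsilon=h_1^s=\Theta(Q^{-s/d})$, and define $\phi$ as the sum of three parts:

- the central bump $\psi(z/h_1)$;
- bumps of width $h_1$ and height $\epsilon$ at $\pm(b_v-a_u)$ whenever $u$ has color $v$;
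- bumps of width $h_2$ and height $\epsilon^2$ at $a_u-a_{u'}$ whenever distinct sites $u,u'$ have the same color.

All supports are disjoint and $\epsilon^2\le h_2^s$, so Fact 1 applies.

The kernel matrix is a Gram matrix. To see this, take an orthonormal system consisting of vectors $f_v$ and $f'_u$. Map $b_v$ to $f_v$, a blank site to $f_u'$, and a site of color $v$ to $\epsilon f_v+\sqrt{1-\epsilon^2}f_u'$.

The row sums are at most $2l/H+\epsilon l\le\mu l/4$. By Fact 2, coloring any blank site decreases the criterion by at least $\Delta=\Omega(\epsilon/(Hl))$.

An evaluation of $\phi$ is determined by the answer to one question of the form "does $u$ have color $v$?" or "do $u$ and $u'$ have the same color?" Call a site *free* if it occurs in at most $H/4$ questions and all of them are answered no. At most $8Q/H\le n/8$ sites occur in more than $H/4$ questions. So if at least $3n/8$ sites are blank, at least $n/4$ sites are free.

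Using only the transcript, greedily choose a set $I$ of free sites no two of which occur in the same question. Then
$$|I|\ge\frac{n/4}{H/4+1}\ge\frac n{2H}.$$
Given the states outside $I$, the transcript constrains each $u\in I$ only by excluding at most $H/4$ colors.

For a deterministic algorithm, start with all sites blank and give each site of $I$ an allowed color. The transcript is unchanged, while the criterion changes by at least $|I|\Delta=\Omega(\epsilon/H^2)$. This is the first bound.

For the randomized bound, make each site blank with probability $1/2$ and uniformly colored otherwise, independently. With probability at least $3/4$, at least $3n/8$ sites are blank, so the transcript has at least $n/4$ free sites. Condition on such a transcript and on the states outside $I$.

The sites of $I$ are then independent, and each is colored with some probability $p_u\in[3/7,1/2]$. Realize this distribution as follows. With probability $2p_u$, a fair bit decides between blank and a random allowed color. Otherwise the site is blank. By Markov's inequality, at least $|I|/2$ bits are used with probability at least $5/7$. Conditioning on everything except these bits and applying Fact 3 gives expected error
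$$\Omega\big(\Delta\sqrt{l/H}\big)=\Omega\big((l/Q)\,Q^{-1/2-s/d}\big).$$

*Proof of (b).* Let $k$ be the least integer for which $m=k^d$ satisfies $m^2\ge2Q$, and put $h=k^{-2}$. Distribute the inputs evenly over the $2m$ sites
$$a_u=u/k,\qquad b_v=5e_1+hv\qquad(u,v\in\{0,\dots,k-1\}^d).$$
The $m^2$ differences $b_v-a_u$ are distinct points of $h\mathbb Z^d$. Let $\phi$ be $\psi(z/h)$ plus bumps of width $h$ and height $\epsilon\chi_{uv}$ at $\pm(b_v-a_u)$. Here the $\chi_{uv}$ are independent random signs and $\epsilon=h^s/C_1$ for a large constant $C_1$. Fact 1 applies.

On the sites, the kernel matrix is
$$\begin{pmatrix}\mathbf I&\epsilon\chi\\\epsilon\chi^{\rm T}&\mathbf I\end{pmatrix}.$$
An $m\times m$ random sign matrix has spectral norm at most $C_1\sqrt m$ with probability at least $0.9$ [24, Theorem 4.4.5]. If $s\ge d/4$, then $h^s\le m^{-1/2}$, so $\mathbf K$ is positive semidefinite on this event.

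For all signs, the absolute row sums are at most $l/m+\epsilon l\le\mu l/4$. Fact 2 gives $\Delta=\Omega(\epsilon/m^2)$ for each sign. At least $m^2/2$ signs remain unseen after $Q$ evaluations. By Fact 3, the error is $\Omega(\epsilon/m)=\Omega(Q^{-1/2-s/d})$ with probability at least $1/2$. With probability at least $0.4$, this happens on an admissible instance.

For $s>d/2$, note that the Fourier transform of $\phi$ is
$$h^d\hat\psi(h\xi)\Big(1+2\epsilon\sum_{u,v}\chi_{uv}\cos\langle\xi,b_v-a_u\rangle\Big).$$
The sum is a trigonometric polynomial in $h\xi$ of degree $O(k^2)$. Hoeffding's inequality on a net of $m^{O(1)}$ points bounds it uniformly by $O(m\sqrt{\log m})$ with probability at least $0.9$. Since $\epsilon m\sqrt{\log m}\to0$, the transform is nonnegative on this event for large $l$, and the same conclusion follows.

*Proof of (c).* Place the one-dimensional version of the sites in (b) on a line in $\mathbb R^d$, so that $h=m^{-2}$. With a one-dimensional bump $\psi$, use the profile
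$$K(r)=\frac\mu8e^{-r}+\epsilon\sum_{u,v}\chi_{uv}\,\psi\Big(\frac{r-\|b_v-a_u\|_2}h\Big),\qquad\epsilon=c'h^{d+1}.$$
It satisfies H1 and H3. As a function on $\mathbb R^d$, the second term is supported in $3\le\|z\|_2\le7$, and its derivatives up to order $d+1$ are $O(c')$. Its Fourier transform is therefore $O(c')(1+\|\xi\|_2)^{-d-1}$.

The transform of $e^{-\|z\|_2}$ is a positive multiple of $(1+\|\xi\|_2^2)^{-(d+1)/2}$. For small $c'$, the kernel is thus positive definite for all signs. Facts 2 and 3 apply as in (b) and give expected error $\Omega(\epsilon/m)=\Omega(Q^{-d-3/2})$. ∎

## References

[1] L. Ding, S. Liao, Y. Liu, L. Liu, F. Zhu, Y. Yao, L. Shao, and X. Gao, "Approximate kernel selection via matrix approximation," *IEEE Trans. Neural Netw. Learn. Syst.*, 2020, doi: 10.1109/TNNLS.2019.2958922.

[2] G. Song and Y. Xu, "Approximation of high-dimensional kernel matrices by multilevel circulant matrices," *J. Complex.*, vol. 26, pp. 375–405, 2010.

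[3] L. Ding *et al.*, "Approximate kernel selection with strong approximate consistency," in *Proc. AAAI*, 2019.

[4] F. Bach, "Sharp analysis of low-rank kernel matrix approximations," in *Proc. COLT*, 2013.

[5] C. Musco and C. Musco, "Recursive sampling for the Nyström method," in *Proc. NeurIPS*, 2017.

[6] J. Hertrich, T. Jahn, and M. Quellmalz, "Fast summation of radial kernels via QMC slicing," arXiv:2410.01316.

[7] J. R. Phillips and J. K. White, "A precorrected-FFT method for electrostatic analysis of complicated 3-D structures," *IEEE Trans. Comput.-Aided Design*, vol. 16, 1997.

[8] A. G. Wilson and H. Nickisch, "Kernel interpolation for scalable structured Gaussian processes (KISS-GP)," in *Proc. ICML*, 2015.

[9] A. Moreno, J. Xiao, and J. Mei, "The price of linear time: Error analysis of structured kernel interpolation," arXiv:2502.00298.

[10] A. Barnett, P. Greengard, and M. Rachh, "Uniform approximation of common Gaussian process kernels using equispaced Fourier grids," arXiv:2305.11065.

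[11] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

[12] J. P. Ryan, S. Ament, C. P. Gomes, and A. Damle, "The fast kernel transform," arXiv:2106.04487.

[13] S. Heinrich and P. Mathé, "The Monte Carlo complexity of Fredholm integral equations," *Math. Comp.*, vol. 60, pp. 257–278, 1993.

[14] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. Math.*, vol. 39, 1938.

[15] T. Gneiting, "On the derivatives of radial positive definite functions," *J. Math. Anal. Appl.*, vol. 236, 1999.

[16] J. L. Bentley, "Multidimensional divide-and-conquer," *Commun. ACM*, vol. 23, 1980.

[17] S. Heinrich, "Monte Carlo approximation of weakly singular integral operators," *J. Complex.*, vol. 22, 2006.

[18] A. Madan *et al.*, "Stochastic Barnes-Hut approximation for fast summation on the GPU," arXiv:2506.02219.

[19] Y. Chen, C. Cheng, and J. Fan, "Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices," arXiv:1811.12804.

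[20] N. Cesa-Bianchi, Y. Mansour, and O. Shamir, "On the complexity of learning with kernels," in *Proc. COLT*, 2015.

[21] M. Fernández, D. P. Woodruff, and T. Yasuda, "Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering," arXiv:1905.06394.

[22] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.

[23] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[24] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
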